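# Sharp Rates for the Offline Mismatch of Randomly Scheduled Linear Parameter-Varying Systems With Worst-Case Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based data-driven predictive control of linear parameter-varying (LPV) systems bounds the offline mismatch by a multiple of the measurement-noise level, however long the experiment. We determine how fast this mismatch can decrease when the scheduling is i.i.d. with a density bounded above and below, and the noise is small but adversarial. The plant has no process noise, a common stabilizing gain, no zero Lyapunov exponent, and invertible state matrices satisfying a generic transversality condition. Mismatch is measured up to a change of state coordinates. For dominated plants, which include the almost surely exponentially stable ones, its worst-case size after $T$ samples is $T^{-1/s+o(1)}$, where $s$ is a moment index of the open-loop dynamics. If the scheduling can move unstable subspaces across stable ones, the size is $T^{-\max\{1,1/s\}+o(1)}$, provided there is one unstable direction or each scheduling variable enters with rank at most one. A dithered closed-loop experiment attains these rates, and no input that keeps the state bounded improves them. For a lossless oscillator with random stiffness, the exponent is exactly one.

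## 1 Introduction

A robust predictive controller gives up part of its constraint set to absorb the error of its predictor. Wang and Angeli [1], extending their time-invariant design [2], bound this error for affine LPV plants whose recorded states are corrupted by bounded noise. Their mismatch set is proportional to the noise level. Their model set, built from one-step consistency tests, also need not shrink as data accumulate. We ask how much of this uncertainty is unavoidable when the scheduling is an external random signal.

In worst-case identification of stable time-invariant systems, an error of the order of the noise cannot be removed [3]. Set-membership estimates do converge under random disturbances that approach the boundary of their support [4], with rates as fast as $1/T$ [5, 6]. Consistency is also possible under adversarial noise that cannot anticipate a random input [7]. In the present paper the noise may depend on the entire experiment.

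A different source of information is known in dynamical systems. Hung [8] related the accuracy of parameter estimates for chaotic maps to the failure of shadowing. Shadowing is obstructed by near-tangencies of stable and unstable directions [9] and by finite-time Lyapunov exponents that fluctuate about zero [10, 11]. Tikhomirov [12] found the sharp shadowing exponent for random skew products with a scalar fiber. We quantify both obstructions for controlled matrix systems and show that they fix the identification rate.

Let $r_T$ be the largest distance, up to a change of state coordinates, between the plant and a model consistent with $T$ samples. Under the assumptions of Section 2, for small noise and nonzero Lyapunov exponents, its worst-case value is almost surely $T^{-\nu+o(1)}$, with

$$
\nu=\begin{cases}1/s&\text{for dominated plants},\\ \max\{1,1/s\}&\text{for twisting plants with }g=1.\end{cases}
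$$

The index $s$ extends Kesten's moment exponent [13] to intermediate singular values. Domination keeps stable and unstable subspaces apart, whereas twisting lets them cross. The condition $g=1$ means one unstable direction or rank-one scheduling dependence. For the other plants with nonzero Lyapunov exponents, we bound the exponent between $1/s$ and $\max\{g,1/s\}$.

There are three contributions. First, we prove that every consistent model attains the stated rate, at a fixed noise level. Second, we prove the lower bound for every input that keeps the state bounded. This uses the fractional-moment method of Aizenman and Molchanov [14], and the exponent one is an analogue of Wegner's estimates [15]. Third, we show by examples that every positive exponent occurs, and that the order of the bound in [1] is optimal for the oscillator simulated there. To our knowledge, sharp rates of this kind have not been published for LPV systems.

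Section 2 defines the problem and the indices. Section 3 proves the upper and lower bounds. Section 4 contains the examples, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

The singular values of $M\in\mathbb R^{n\times n}$ are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and $\rho(M)$ is its spectral radius. An *$i$-plane* is an $i$-dimensional subspace of $\mathbb R^n$. For planes with $\dim E+\dim F=n$ and orthonormal bases $U_E,U_F$, put $\omega(E,F):=|\det[U_E\ U_F]|$. Since this equals $|\det(U_{E^\perp}^\top U_F)|$,

$$
\omega(E,F)=\omega(E^\perp,F^\perp),\qquad \operatorname{dist}(y,E)\ge\omega(E,F)\|y\|\quad(y\in F).\tag{1}
$$

Applying an invertible $M$ to both planes changes $\omega$ by a factor of at most $(\|M\|\|M^{-1}\|)^n$.

The positive constants $c,C$ may change from line to line. They depend only on the plant, the feedback gain and the scheduling law, unless a subscript indicates more. We use $\inf\varnothing=\infty$, $1/\infty=0$ and $1/0=\infty$.

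### 2.2 Problem Setup

As in [1], the plant is

$$
x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad \hat x_k=x_k+w_k,\qquad w_k\in\mathcal W,\tag{2}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and $p_k\in\mathbb P\subset\mathbb R^{n_p}$. Here $A(p)=A_0+\sum_{j\ge1}p^{(j)}A_j$, and $B$ is affine as well. The set $\mathcal W$ is compact and convex, with $\epsilon:=\max_{w\in\mathcal W}\|w\|\le1$. It contains the ball of radius $\epsilon'>0$ about the origin.

**Assumption 1.** The set $\mathbb P$ is compact and convex with nonempty interior. The $p_k$ are i.i.d., with a density bounded above and away from zero on $\mathbb P$.

**Assumption 2.** Every $A(p)$, $p\in\mathbb P$, is invertible, and $B\not\equiv0$. For some gain $K$, products of the matrices $A(p)+B(p)K$ decay exponentially, uniformly in the scheduling.

Fix $a\ge2$ with $\|A(p)^{\pm1}\|\le a$ on $\mathbb P$. For a *word* $\mathbf p=(p_0,\dots,p_{m-1})\in\mathbb P^m$, define

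$$
\Phi_{\mathbf p}:=A(p_{m-1})\cdots A(p_0),\qquad Q_{E,F}(\mathbf p):=\det[\Phi_{\mathbf p}U_E\ \ U_F].
$$

Along the random scheduling, $\Phi_{k,j}$ is the open-loop transition matrix from time $j$ to time $k$, in either direction, and $\Phi_b:=\Phi_{b,0}$.

**Assumption 3.** For some $m$, the polynomial $Q_{E,F}$ is not identically zero on $\mathbb P^m$ whenever $\dim E+\dim F=n$.

In particular, the $A(p)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Remark 1.** Assumption 3 is automatic for $n=1$. For $n\ge2$ it is generic, also within the class $\operatorname{rank}A_j\le1$, $j\ge1$. Indeed, for fixed $m$, the coefficients for which it fails for some complex planes form an algebraic set, since Grassmannians are projective. Now take $A(p)=Z(I+p^{(1)}e_1e_2^\top)$, with $Z$ the cyclic shift. Elementary matrices in cyclically adjacent positions generate $SL_n(\mathbb R)$ in boundedly many steps. Hence, for large $m$, the products with real parameters fill $Z^mSL_n(\mathbb R)$, on which no $Q_{E,F}$ vanishes identically. The algebraic set is therefore proper.

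The upper bound uses the experiment

$$
u_k=K\hat x_k+\eta_k,\tag{3}
$$

from a fixed, unknown state with $\|x_0\|\le1$. The dither entries are independent uniform signs, independent of the scheduling. Let $\bar v_k$ be the value that $\operatorname{col}(x_k,u_k)$ would take without noise. Assumption 2 gives

$$
\|\bar v_k\|\le C,\qquad \|\operatorname{col}(x_k,u_k)-\bar v_k\|\le C\epsilon.\tag{4}
$$

By linearity, the experiment can be scaled into any neighborhood of the origin, with the noise bound scaled accordingly.

A *model* is an affine map $\Theta(p)=[A'(p)\ B'(p)]$, with norm $\|\Theta\|:=\max_{p\in\mathbb P}\|\Theta(p)\|$. The plant is $\Theta^*=[A\ B]$. A change of coordinates acts by $S\cdot\Theta:=[SA'S^{-1}\ \ SB']$.

**Definition 1.** The set $\mathcal C_T$ consists of the models $\Theta$ for which there exist $z_0,\dots,z_T$ with $z_{k+1}=\Theta(p_k)\operatorname{col}(z_k,u_k)$ for $k<T$ and $\hat x_k-z_k\in\mathcal W$ for $k\le T$. The *offline mismatch* is

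$$
r_T:=\sup_{\Theta\in\mathcal C_T}\ \inf_{S\text{ invertible}}\|S\cdot\Theta-\Theta^*\|.
$$

Every enclosure that is guaranteed to contain the plant must contain $\mathcal C_T$. The change of coordinates is needed because a small static calibration error of the sensor is admissible noise. If $z$ is a prediction made with $\Theta$, then $y=Sz$ follows the true dynamics up to the residual $(S\cdot\Theta-\Theta^*)(p_k)\operatorname{col}(y_k,u_k)$. Thus $r_T$ measures the part of the offline error that a tube must propagate through the dynamics.

**Remark 2.** The enclosure of [1, Section 3.2 and Appendix A] need not shrink, even up to similarity. Suppose that the realized noise is zero. Its initial box is then centered at $\Theta^*$. In the notation of [1], the half-width is at least $\delta_+/\sigma_{\min}(\hat Z_\zeta)\ge c\epsilon$, because $\delta_+\ge\epsilon\sqrt T$ and $\sigma_{\min}(\hat Z_\zeta)\le C\sqrt T$. The model $[(1+c\epsilon')A\ \ B]$ lies in this box and has all one-step residuals in $\mathcal W$. It therefore survives every refinement, although its determinant differs from that of $A$ by an amount independent of $T$.

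### 2.3 Growth Indices

For $i=1,\dots,n$ and $t\in\mathbb R$, let

$$
\gamma_i:=\lim_{b\to\infty}\frac1b\,\mathbb E\log\sigma_i(\Phi_b),\qquad 
\Lambda_i(t):=\limsup_{b\to\infty}\frac1b\log\mathbb E\,\sigma_i(\Phi_b)^t .
$$

The $\gamma_i$ are the Lyapunov exponents. Each $\Lambda_i$ is finite and convex, with $\Lambda_i(0)=0$ and $\Lambda_i(t)\ge t\gamma_i$. Define

$$
s_i^\pm:=\inf\{t>0\mid\Lambda_i(\pm t)>0\},\qquad s:=\min_i\,(s_i^++s_i^-).\tag{5}
$$

By convexity, $\Lambda_i(\pm t)>0$ for all $t>s_i^\pm$.

The plant *has index $d$* if exactly $d$ exponents are positive and the others are negative. In this case $s_i^+=0$ for $i\le d$ and $s_i^-=0$ for $i>d$. The ordering of the singular values then gives

$$
s=\min\{s_d^-,\,s_{d+1}^+\}.
$$

Terms with subscript $0$ or $n+1$ are omitted throughout. For $d=0$, $s$ is the order above which the moments of the open-loop transition matrix grow exponentially. We also put

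$$
g:=\min\Bigl\{d,\ \max_{j\ge1}\operatorname{rank}A_j\Bigr\}.
$$

**Definition 2.** Consider a plant of index $d$.

- It is *dominated* if $d\in\{0,n\}$, or if for some $\lambda<1$ every word of every length $b$ satisfies $\sigma_{d+1}(\Phi_{\mathbf p})\le C\lambda^b\sigma_d(\Phi_{\mathbf p})$.
- It is *twisting* if $0<d<n$ and, for some $m$, $Q_{E,F}$ takes both signs on $\mathbb P^m$ for every $d$-plane $E$ and $(n-d)$-plane $F$.

Twisting and Assumption 3 pass to longer words, so we use one $m$ for both. For words of this length,

$$
\min\{\omega(\Phi_{\mathbf p}E,F),\ \omega(E,\Phi_{\mathbf p}^{-1}F)\}\ge c\,|Q_{E,F}(\mathbf p)|.\tag{6}
$$

The following estimates are proved in Appendix A.

**Lemma 1.** *Suppose Assumptions 1–3 hold, and let $\mathbf p=(p_0,\dots,p_{m-1})$ be random. Uniformly over planes with $\dim E+\dim F=n$:*

*(a) $\Pr(|Q_{E,F}(\mathbf p)|\ge c)\ge c$.*

*(b) If $\dim E=d$, $\theta>0$ and $g\theta<1$, then $\mathbb E|Q_{E,F}(\mathbf p)|^{-\theta}\le C_\theta$.*

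*(c) If the plant is twisting, $\dim E=d$ and $0<\tau\le1$, then $\mathbf p$ is within distance $\tau$ of a zero of $Q_{E,F}$ in $\mathbb P^m$ with probability at least $c\tau$.*

Twisting occurs whenever random scheduling creates a single unstable direction in a plant whose average is stable or marginally stable. The comparison below is of the kind used by Protasov [16] to detect invariant cones.

**Proposition 1.** *Suppose Assumptions 1–3 hold, the plant has index $1<n$, and $\bar A:=\mathbb E A(p_0)$ satisfies $\rho(\bar A)<e^{\gamma_1}$. Then the plant is twisting.*

*Proof.* For words of length $b$ we have $Q_{E,F}=\phi^\top\Phi_b\xi$, with unit vectors $\xi\in E$ and $\phi\perp F$. Lemma 1(a) gives $\mathbb E|\phi^\top\Phi_my|\ge c\|y\|$ for every $y$ and every unit $\phi$. Hence also $\mathbb E\|M\Phi_m\xi\|\ge c\|M\|$ for every $M$. Averaging over the last and first $m$ letters yields

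$$
\mathbb E|Q_{E,F}|\ge c\,\mathbb E\|\Phi_{b-2m}\|\ge c\,e^{\gamma_1b}.
$$

On the other hand, $|\mathbb EQ_{E,F}|\le\|\bar A^b\|$. For one large $b$, therefore, $|\mathbb EQ_{E,F}|<\mathbb E|Q_{E,F}|$ for all $E,F$. So each $Q_{E,F}$ takes both signs. ∎

## 3 Rate of the Offline Mismatch

Assumptions 1–3 are in force throughout this section. Section 3.1 gives a deterministic bound on $r_T$, Section 3.2 applies it to random data, and Section 3.3 proves the converse.

### 3.1 Test Sequences

The adjoint equation of the plant is

$$
\psi_k=A(p_k)^\top\psi_{k+1}.\tag{7}
$$

A *test sequence* is any sequence $\psi_0,\dots,\psi_{T+1}$ with $\psi_0=\psi_{T+1}=0$ and $\sum_k\|\psi_k\|\le1$. Its *defect* is $\sum_{k=0}^T\|\psi_k-A(p_k)^\top\psi_{k+1}\|$. If the defect is at most $\tau$, summation by parts gives, for every sequence $e$,

$$
\Bigl|\sum_{k<T}\psi_{k+1}^\top\bigl(e_{k+1}-A(p_k)e_k\bigr)\Bigr|\le\tau\max_k\|e_k\|.\tag{8}
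$$

A test sequence with small defect is thus nearly insensitive to errors in the states. Its response to a model error $D=[D_A\ D_B]$ is

$$
\mathcal L(\psi,D):=\sum_{k<T}\psi_{k+1}^\top D(p_k)\bar v_k .
$$

Let $\mathcal T:=\{[XA-AX\ \ XB]\mid X\in\mathbb R^{n\times n}\}$ be the tangent space to the similarity class of $\Theta^*$. Fix a linear complement $\mathcal V$ of $\mathcal T$ in the space of models. It is nonzero, since $\operatorname{tr}(A^{-1}D_A)$ vanishes on $\mathcal T$ but not at $[A\ 0]$.

**Lemma 2.** *There exist $m_0$ and a nonempty relatively open set $\mathcal N\subseteq\mathbb P^{m_0}$ with the following property. Along every word in $\mathcal N$, and for every unit $D\in\mathcal V$, the system*

$$
x^+=A(p)x+B(p)u,\qquad e^+=A(p)e+D(p)\operatorname{col}(x,u)\tag{9}
$$

*can be steered from zero to any unit vector $(x,e)$ by an input sequence of norm at most $C$.*

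*Proof.* Fix $D$. We begin with a standard argument for invertible switched systems [17]. Let $\Psi_{\mathbf p}$ be the transition matrix of (9), which is invertible. Let $\mathcal R(\mathbf p)$ be the subspace reachable from zero along $\mathbf p$. Choose $\mathbf p$ so that $\mathcal R:=\mathcal R(\mathbf p)$ has maximal dimension.

A word $\mathbf p'$ followed by $\mathbf p$ reaches $\Psi_{\mathbf p}\mathcal R(\mathbf p')+\mathcal R$. Maximality forces $\Psi_{\mathbf p}\mathcal R(\mathbf p')\subseteq\mathcal R$. Taking $\mathbf p'=\mathbf p$ gives $\Psi_{\mathbf p}\mathcal R=\mathcal R$, so $\mathcal R(\mathbf p')\subseteq\mathcal R$ for all $\mathbf p'$. Appending one letter to $\mathbf p$ now shows that $\mathcal R$ is invariant under all state matrices of (9) and contains the ranges of all its input matrices.

The projection of $\mathcal R$ onto the $x$ component is invariant under every $A(p)$. It is nonzero because $B\not\equiv0$, so it equals $\mathbb R^n$. The subspace $\{e\mid(0,e)\in\mathcal R\}$ is invariant too. If it were zero, then $\mathcal R=\{(x,Xx)\}$ for some $X$. Invariance and the inclusion of the input ranges would give $D_A=XA-AX$ and $D_B=XB$, contrary to $D\notin\mathcal T$. Hence $\mathcal R=\mathbb R^{2n}$.

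Reachability along a fixed word is an open condition on $D$. Finitely many words therefore cover the unit sphere of $\mathcal V$. By invertibility, their concatenation works for every unit $D$. Continuity and compactness give $\mathcal N$ and $C$. ∎

**Lemma 3.** *For each $c_0>0$ there exist $\epsilon_0,C_1>0$ such that the following holds for experiment (3) with $\epsilon\le\epsilon_0$. Suppose that*

*(i) $\max_{k<T}\|D(p_k)\bar v_k\|\ge c_0\|D\|$ for every model $D$;*

*(ii) every unit $D\in\mathcal V$ has a test sequence of defect at most $\tau$ with $|\mathcal L(\psi,D)|\ge c_0$.*

*Then, whatever the noise, every $\Theta\in\mathcal C_T$ admits $S$ with $\|S-I\|\le C_1\epsilon$ and $\|S\cdot\Theta-\Theta^*\|\le C_1\epsilon\tau$. Condition (i) alone gives $\|\Theta-\Theta^*\|\le C_1\epsilon$.*

*Proof.* In this proof, constants may depend on $c_0$. Let $z$ be as in Definition 1, so that $\|z_k-x_k\|\le2\epsilon$. For $D':=\Theta-\Theta^*$,

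$$
D'(p_k)\operatorname{col}(z_k,u_k)=(z_{k+1}-x_{k+1})-A(p_k)(z_k-x_k).
$$

By (4) and (i), $c_0\|D'\|\le C\epsilon+C\epsilon\|D'\|$. Thus $\|D'\|\le C\epsilon$ for small $\epsilon$.

The map $(S,D)\mapsto S^{-1}\cdot(\Theta^*+D)$, with $D\in\mathcal V$, has surjective derivative at $(I,0)$. The inverse function theorem gives $S\cdot\Theta=\Theta^*+D$ with $D\in\mathcal V$ and $\|S-I\|\le C\epsilon$. Put $e_k:=Sz_k-x_k$. Then $\|e_k\|\le C\epsilon$ and

$$
e_{k+1}-A(p_k)e_k=D(p_k)\operatorname{col}(Sz_k,u_k),\qquad \|\operatorname{col}(Sz_k,u_k)-\bar v_k\|\le C\epsilon .
$$

If $D\ne0$, apply (8) with the test sequence of $D/\|D\|$. This yields $c_0\|D\|\le C\epsilon\tau+C\epsilon\|D\|$. For small $\epsilon$ the last term can be absorbed on the left. ∎

### 3.2 Attainable Rate

We build test sequences from adjoint solutions that decay on both sides of a probing word. In the next lemma it is essential that $C$ does not depend on $t$. This allows the exact exponent to be reached at a fixed noise level.

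**Lemma 4.** *Let $t>s_i^+$ and $0<\tau<1$. There exist $N\le C_t(1+\log(1/\tau))$ and an event of probability at least $c_t\tau^t$ on which, for some $i$-plane $V$, every solution of (7) with $\psi_0\in V$ satisfies*

$$
\sum_{k=0}^N\|\psi_k\|\le C\|\psi_0\|,\qquad\|\psi_N\|\le\tau\|\psi_0\|.
$$

*The event and $V$ depend only on $p_0,\dots,p_{N-1}$. For $t>s_i^-$, the same holds with an $(n-i+1)$-plane and with $\psi_0$ and $\psi_N$ exchanged.*

*Proof.* We first find $b$ and $\mu\ge2$ such that every $i$-plane $V$ satisfies

$$
\Pr\bigl(\|\Phi_b^\top y\|\ge\mu\|y\|\ \text{ for all }y\in V\bigr)\ge\mu^{-t}.\tag{10}
$$

Since $\Lambda_i(t)>0$, there is $\lambda>1$ with $\mathbb E\sigma_i(\Phi_l)^t\ge\lambda^l$ for infinitely many $l$. The variable $\sigma_i(\Phi_l)$ lies in one of the $2l$ intervals $[a^j,a^{j+1}]$, $-l\le j<l$. Hence some $\mu'=a^j$ satisfies

$$
(\mu')^t\Pr(\sigma_i(\Phi_l)\ge\mu')\ge\lambda^l/(2la^t).
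$$

Put $b=l+m$, so that $\Phi_b^\top=\Phi_l^\top\Phi_{b,l}^\top$. Let $W$ be spanned by the last $n-i$ right singular vectors of $\Phi_l^\top$. Then $\|\Phi_l^\top y\|\ge\sigma_i(\Phi_l)\operatorname{dist}(y,W)$ for all $y$. Conditionally on $\Phi_l$, relations (1), (6) and Lemma 1(a) show that

$$
\omega(\Phi_{b,l}^\top V,W)=\omega(\Phi_{b,l}^{-1}V^\perp,W^\perp)\ge c
$$

with probability at least $c$. Set $\mu:=ca^{-m}\mu'$. The probability in (10), multiplied by $\mu^t$, is then at least $c_t\lambda^l/l$. Choose $l$ so that this exceeds $2^t$. Both (10) and $\mu\ge2$ follow.

Let $(b_0,\mu_0)$ be the pair obtained for the fixed exponent $t_0=s_i^++1$. Choose $J_0$ with $2^{-J_0}ba^b\le1$, and let $J=\lceil\log_\mu(1/\tau)\rceil$. Divide time into $J_0$ blocks of length $b_0$, followed by $J$ blocks of length $b$. Let $N$ be the total length.

Transport a fixed $i$-plane backward from time $N$ by (7), and require in each block the corresponding expansion (10). Each block is independent of the plane that enters it. All requirements therefore hold with probability at least $\mu_0^{-t_0J_0}\mu^{-tJ}\ge c_t\tau^t$.

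Let $V$ be the plane reached at time $0$. Forward in time, a solution starting in $V$ shrinks by a factor of at least $2$ over every block, and of at least $\mu$ over each of the last $J$. Thus $\|\psi_N\|\le\tau\|\psi_0\|$. A single step increases the norm by at most the factor $a$, so

$$
\sum_{k=0}^N\|\psi_k\|\le\bigl(2b_0a^{b_0}+2^{1-J_0}ba^b+1\bigr)\|\psi_0\|\le(2b_0a^{b_0}+3)\|\psi_0\|.
$$

For the last assertion, reverse time and replace $\Phi^\top$ by $\Phi^{-\top}$. Then use $\sigma_{n-i+1}(\Phi^{-\top})=1/\sigma_i(\Phi)$ and the other half of (6). ∎

"Almost surely" refers below to the scheduling and the dither. The exceptional event does not depend on the noise, which may therefore be chosen with knowledge of both entire sequences.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\underline\nu:=\max\{1,1/s\}$ if the plant is twisting, and $\underline\nu:=1/s$ otherwise. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, experiment (3) almost surely gives*

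$$
\limsup_{T\to\infty}\frac{\log r_T}{\log T}\le-\underline\nu
$$

*for every noise sequence in $\mathcal W$. This remains true if $S$ in Definition 1 is restricted to $\|S-I\|\le C\epsilon$.*

*Proof.* We use the following fact twice. If an affine function of independent uniform signs has a coefficient of modulus at least $c$, then its own modulus is at least $c$ with probability at least $1/2$. This follows by flipping that sign.

*Step 1: condition (i) of Lemma 3.* Fix a unit model $D$ and a time $k\ge m_0$. With probability at least $c$, the word $(p_{k-m_0},\dots,p_{k-1})$ lies in $\mathcal N$ and $\|D(p_k)\|\ge1/2$. By Lemma 2, a change of size at most $C$ in $\eta_{k-m_0},\dots,\eta_k$ can then shift $\bar v_k$ by any unit vector. So some component of $D(p_k)\bar v_k$, as an affine function of these dithers, has a coefficient of modulus at least $c$.

Consequently $\|D(p_k)\bar v_k\|\ge c$ with probability at least $c$, conditionally on everything before time $k-m_0$. Almost surely this happens for some $k$. Apply this to a sufficiently fine finite net of unit models and use $\|\bar v_k\|\le C$. Then (i) holds almost surely for all large $T$, with a deterministic $c_0$. This already proves the theorem if $\underline\nu=0$.

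*Step 2: one window.* We treat two cases together: (A) $t>s$; (B) the plant is twisting and $t>1$. A window consists, in this order, of

1. a left part from Lemma 4, with exponent $t^-$ and decay into the past;
2. a tuning word $\mathbf p$ of length $m$, starting at time $k_1$;
3. a probing word of length $m_0$;
4. a right part from Lemma 4, with exponent $t^+$ and decay into the future.

In case (A), take $i$ attaining the minimum in (5), and $t^\pm>s_i^\pm$ with $t^++t^-=t$. In case (B), take $i=d+1$ on the left, $i=d$ on the right, and $t^\pm=(t-1)/2$. This is allowed because $s_{d+1}^-=s_d^+=0$.

Require both events of Lemma 4, and require the probing word to lie in $\mathcal N$. Let $V^-$ be the left plane at time $k_1$. Let $V^+$ be the right plane, transported back to time $k_1+m$. Neither depends on $\mathbf p$. We seek a word $\mathbf p'$ and a unit vector $\chi$ with

$$
\|\mathbf p'-\mathbf p\|\le\tau,\qquad\chi\in V^+,\qquad\Phi_{\mathbf p'}^\top\chi\in V^-.\tag{11}
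$$

In case (A), $\dim V^-+\dim V^+=n+1$, so (11) holds with $\mathbf p'=\mathbf p$. In case (B), apply Lemma 1(c) to $E=(V^-)^\perp$ and $F=(V^+)^\perp$. With conditional probability at least $c\tau$, some $\mathbf p'$ within distance $\tau$ has $\Phi_{\mathbf p'}E+F\ne\mathbb R^n$. Any unit $\chi$ orthogonal to this sum satisfies (11). In both cases, all requirements hold with probability at least $c_t\tau^t$.

For $k>k_1$, let $\psi$ solve (7) with $\psi_{k_1+m}=\chi$. For $k\le k_1$, let it solve (7) with $\psi_{k_1}=\Phi_{\mathbf p'}^\top\chi$. Set it to zero at the first time of the window and outside the window. Equation (7) can fail only at $k_1$ and at the two ends, each time by at most $C\tau$. Lemma 4 gives $\sum_k\|\psi_k\|\le C$.

After division by this constant, $\psi$ is a test sequence of defect at most $C\tau$. It solves (7) across the probing word, and its value $\psi_{\rm e}$ at the end of that word has norm at least $c$. These constants do not depend on $t$ or $\tau$.

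*Step 3: the response.* Fix a unit $D\in\mathcal V$. Given the scheduling, $\mathcal L(\psi,D)$ is affine in the dither. By Lemma 2, a change of size at most $C$ in the dither during the probing word drives (9) from zero to $(0,\psi_{\rm e}/\|\psi_{\rm e}\|)$. Since the $x$ component returns to zero, the later $\bar v_k$ are unchanged. Telescoping (7) against (9) shows that $\mathcal L$ changes by $\|\psi_{\rm e}\|\ge c$.

Some dither entry in the window therefore has a coefficient of modulus at least $2c_0$, after decreasing $c_0$ independently of $t$ and $\tau$. Conditionally on the past, the window thus supplies a test sequence with $|\mathcal L(\psi,D)|\ge2c_0$ with probability at least $c_t\tau^t$.

*Step 4: many windows.* Fix $t'>t$ and put $\tau=T^{-1/t'}$. The record contains at least $c_tT/\log T$ disjoint windows. The probability that all fail for a given $D$ is at most

$$
\exp\bigl(-c_tT^{1-t/t'}/\log T\bigr),
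$$

which is summable in $T$. For every test sequence, $\mathcal L(\psi,\cdot)$ is $C$-Lipschitz by (4). A fixed finite net and the Borel–Cantelli lemma give condition (ii), with defect $C\tau$, almost surely for all large $T$.

Lemma 3 now yields $r_T\le C\epsilon T^{-1/t'}$, with $\epsilon_0$ independent of $t$ and $t'$. Let these decrease along a sequence to $s$ in case (A), and to $1$ in case (B). ∎

Theorem 1 allows zero Lyapunov exponents. If $s=0$, it gives decay faster than every power of $T$.

### 3.3 Lower Bound and Exact Exponent

For a $d$-plane $E$ and an invertible $M$, let $q(M,E):=\max_{\|y\|\le1}\operatorname{dist}(My,ME)$. This is the norm of the map induced between quotient spaces, so

$$
q(M'M,E)\le q(M',ME)\,q(M,E).
$$

Let $W_M$ be spanned by the last $n-d$ right singular vectors of $M$. For $d<n$,

$$
\sigma_{d+1}(M)\le q(M,E)\le\frac{\sigma_{d+1}(M)}{\omega(E,W_M)}.\tag{12}
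$$

The left inequality holds because $M$ is within $q(M,E)$ of a matrix of rank $d$. For the right one, decompose $y$ along $E\oplus W_M$ and apply (1).

**Lemma 5.** *If the plant has index $d$, then $s>0$. Moreover, $\Lambda_{d+1}(\theta)<0$ and $\Lambda_d(-\theta)<0$ for $0<\theta<s$.*

*Proof.* Apply (12) to $\Phi_{b+m,m}$ and the plane $\Phi_mE$. Average over the first $m$ letters using (6), Lemma 1(b) with exponent $1/(2n)$, and Jensen's inequality. For $0<\theta\le1/(2n)$ this gives

$$
\sup_E\mathbb E\,q(\Phi_{b+m},E)^\theta\le\mathbb E\bigl(C\sigma_{d+1}(\Phi_b)\bigr)^\theta,
$$

with $C$ independent of $b$ and $\theta$. Since $\gamma_{d+1}<0$, we can choose $b$ with $\mathbb E\log(C\sigma_{d+1}(\Phi_b))<0$. The right side is then below one for all small $\theta$.

Submultiplicativity over independent blocks and (12) give $\Lambda_{d+1}(\theta)<0$ for these $\theta$. Hence $s_{d+1}^+>0$. As $\Lambda_{d+1}\le0$ on $(0,s_{d+1}^+)$, convexity makes it negative on that whole interval. The same argument for the inverse products and $(n-d)$-planes treats $\Lambda_d(-\theta)$. ∎

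**Lemma 6.** *Suppose that a linear map $f\mapsto e=\mathcal Gf$ solves*

$$
e_{k+1}=A(p_k)e_k+f_k\quad(0\le k<T),\qquad\max_k\|e_k\|\le\Gamma\max_k\|f_k\|,\tag{13}
$$

*with $\Gamma\ge1$. If $\|x_k\|\le R$ for some $R\ge1$, and $w_k\in\frac12\mathcal W$, for all $k\le T$, then $r_T\ge c\epsilon'/(R\Gamma)$.*

*Proof.* Put $h=\epsilon'/(4aR\Gamma)$. The map $e\mapsto\mathcal G\bigl((hA(p_k)(x_k+e_k))_k\bigr)$ is a contraction. Its fixed point satisfies $\max_k\|e_k\|\le2ha\Gamma R=\epsilon'/2$. The sequence $z=x+e$ is a trajectory of $\Theta_h:=[(1+h)A\ \ B]$ under the recorded input, and $\hat x_k-z_k=w_k-e_k\in\mathcal W$. Thus $\Theta_h\in\mathcal C_T$.

For every $S$, the state matrix of $S\cdot\Theta_h$ has determinant $(1+h)^n\det A(p)$. The determinant is locally Lipschitz and $|\det A(p)|\ge a^{-n}$. Hence $\|S\cdot\Theta_h-\Theta^*\|\ge ch$. ∎

The plants $\Theta^*$ and $\Theta_h$ produce identical data. The next bound therefore applies to every method of processing them.

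**Theorem 2.** *Suppose Assumptions 1–3 hold and the plant has index $d$. Let $\overline\nu:=1/s$ if it is dominated, and $\overline\nu:=\max\{g,1/s\}$ otherwise. Almost surely, for every input that keeps the state bounded and every noise sequence in $\frac12\mathcal W$,*

$$
\liminf_{T\to\infty}\frac{\log r_T}{\log T}\ge-\overline\nu .
$$

*Proof.* Fix $0<\theta<1/\overline\nu$, and extend the scheduling to an i.i.d. sequence on $\mathbb Z$. We shall choose splittings $\mathbb R^n=E_k\oplus F_k$, with $\dim E_k=d$, that are carried into one another by the $A(p_k)$. Let $\Pi_k$ project onto $F_k$ along $E_k$, and set

$$
G_{k,j}:=\begin{cases}\Pi_k\Phi_{k,j},&j\le k,\\-(I-\Pi_k)\Phi_{k,j},&j>k.\end{cases}
$$

Then $e_k=\sum_{j=1}^TG_{k,j}f_{j-1}$ solves the recursion in (13). We claim that, for $0\le j,k\le T$,

$$
\mathbb E\|G_{k,j}\|^\theta\le C_\theta\begin{cases}\mathbb E\,\sigma_{d+1}(\Phi_{k-j})^\theta,&j\le k,\\ \mathbb E\,\sigma_d(\Phi_{j-k})^{-\theta},&j>k.\end{cases}\tag{14}
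$$

For $d\in\{0,n\}$, one branch of $G$ vanishes and the other satisfies (14) trivially. Assume $0<d<n$.

*Dominated plants.* Apply the theorem of Bochi and Gourmelon [18, Theorem A] to the shift on $\mathbb P^{\mathbb Z}$. It states that the singular-value gap in Definition 2 is equivalent to a continuous invariant splitting in which $E$ dominates $F$. In particular, $\omega(E_k,F_k)\ge c$, and

$$
\|\Phi_{k,j}y'\|\le C\|\Phi_{k,j}y\|\qquad(j\le k)
$$

for all unit $y\in E_j$ and $y'\in F_j$.

Choose the unit vector $y'\in F_j$ that is stretched most. By these two properties, $\Phi_{k,j}$ stretches every vector of the $(d+1)$-plane $E_j\oplus\mathbb Ry'$ by a factor of at least $c\|\Phi_{k,j}y'\|$. Since $G_{k,j}=\Phi_{k,j}\Pi_j$ and $\|\Pi_j\|\le C$, we obtain $\|G_{k,j}\|\le C\sigma_{d+1}(\Phi_{k,j})$. The same argument for inverses gives $\|G_{k,j}\|\le C/\sigma_d(\Phi_{j,k})$ for $j>k$. These bounds hold for every scheduling sequence and imply (14).

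*Other plants.* Now $g\theta<1$. Fix deterministic planes $E_{-m}$ and $F_{T+m}$, and transport them to all intermediate times. Thus $E_k$ depends only on letters before time $k$, and $F_k$ only on letters from time $k$ on. By (6) and Lemma 1(b), they are almost surely complementary.

Let $j\le k$ and $M=\Phi_{k,j}$. By (1), $\|\Pi_ky\|\le\operatorname{dist}(y,E_k)/\omega(E_k,F_k)$. Together with (12), this gives

$$
\|G_{k,j}\|\le\frac{\sigma_{d+1}(M)}{\omega(E_j,W_M)\,\omega(E_k,F_k)}.
$$

Raise this to the power $\theta$ and average over $p_k,\dots,p_{k+m-1}$. These letters affect only $F_k=\Phi_{k+m,k}^{-1}F_{k+m}$. By (6) and Lemma 1(b), the second angle contributes at most $C_\theta$. Next average over $p_{j-m},\dots,p_{j-1}$. In the remaining expression these affect only $E_j=\Phi_{j,j-m}E_{j-m}$, so the first angle also contributes at most $C_\theta$.

For $j>k$, the same argument applied to the inverse gives

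$$
\|G_{k,j}\|\le\frac{\sigma_d(\Phi_{j,k})^{-1}}{\omega(W',F_j)\,\omega(E_k,F_k)},
$$

where $W'$ is spanned by the last $d$ right singular vectors of $\Phi_{j,k}^{-1}$. Average first over $p_{k-m},\dots,p_{k-1}$ and then over $p_j,\dots,p_{j+m-1}$. This proves (14).

*Conclusion.* By Lemma 5, the right side of (14) decays exponentially in $|k-j|$. Subadditivity for $\theta\le1$, or Minkowski's inequality for $\theta>1$, gives

$$
\mathbb E\Bigl(\sum_j\|G_{k,j}\|\Bigr)^\theta\le C_\theta .
$$

Let $\Gamma_T:=\max\{1,\max_{k\le T}\sum_j\|G_{k,j}\|\}$. For $0<\theta'<\theta$, Markov's inequality and a union bound yield

$$
\Pr(\Gamma_T>T^{1/\theta'})\le C_\theta T^{1-\theta/\theta'}.
$$

This is summable over powers of two. Apply the Borel–Cantelli lemma and Lemma 6 at those times. Since $r_T$ is nonincreasing, $r_T\ge c_{\theta'}(\epsilon'/R)\,T^{-1/\theta'}$ for all large $T$. Finally let $\theta'$ increase to $1/\overline\nu$ along a sequence. ∎

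**Corollary 1.** *Suppose Assumptions 1–3 hold, no Lyapunov exponent is zero, and $\epsilon\le\epsilon_0$. Under experiment (3), almost surely $r_T=T^{-\nu+o(1)}$ for every noise sequence in $\frac12\mathcal W$, where*

1. *$\nu=1/s$ if the plant is dominated, or if $s\le1/g$;*
2. *$\nu=\max\{1,1/s\}$ if the plant is twisting and $g=1$.*

*In these cases, no noise sequence in $\mathcal W$ lowers the exponent, and no input that keeps the state bounded raises its worst-case value.*

*Proof.* In each case the bounds of Theorems 1 and 2 coincide. ∎

For a plant of index zero, $s<2$ is equivalent to $\Lambda_1(2)>0$. The worst-case exponent thus exceeds the usual statistical value $1/2$ exactly when the open-loop second moments grow exponentially.

**Remark 3.** The design in [1] uses many short records. Suppose that the data are cut into pieces of $L$ transitions, each allowed its own trajectory $z$. Solving (13) forward from zero gives $\Gamma\le La^L$ on each piece. For fixed $L$, the proof of Lemma 6 then gives a positive floor, whatever the number of pieces. If $L/\log T\to\infty$, all but a vanishing fraction of the windows in the proof of Theorem 1 lie within one piece, and that theorem is unchanged.

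## 4 Examples

In the first two examples, $p_k$ is uniform on $[-1,1]$.

**Every positive exponent occurs.** Given $\nu>0$, take

$$
A(p)=\lambda(1+p/2),\qquad B=1,\qquad\lambda:=\bigl(\mathbb E(1+p_0/2)^{1/\nu}\bigr)^{-\nu}.
$$

Since $\lambda<2$, the gain $K=-\lambda$ satisfies Assumption 2. The function $\Lambda_1(t)=\log\mathbb EA(p_0)^t$ is strictly convex and vanishes at $0$ and $1/\nu$. The plant therefore has index zero and $s=1/\nu$, so $r_T=T^{-\nu+o(1)}$.

**An oscillator with random stiffness.** Consider

$$
A(p)=e^{-\delta}\begin{bmatrix}\alpha+\beta p&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},
$$

with damping $\delta\ge0$, $0<\beta<1$ and $|\alpha|+\beta<2$. The gain $K=e^{-\delta}[-\alpha\ \ 1]$ satisfies Assumption 2. Assumption 3 holds with $m=2$. Indeed, for $\xi\ne0$, the second entry of $\Phi_2\xi$ is a nonzero polynomial in $p_0$ alone, whereas the first entry depends on $p_1$.

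At $\delta=0$, the products $A(p)A(p')^{-1}$ and $A(p')^{-1}A(p)$ are upper and lower shears, so the $A(p)$ generate $SL_2(\mathbb R)$. By Furstenberg's theorem [19], a compactly supported law whose support generates this group has a positive top exponent $\gamma$.

Let $\Xi$ denote $\Lambda_1$ at $\delta=0$, and put $\delta_*:=-\Xi(-1)$. Since $\sigma_1(\Phi_b)\ge1$ at $\delta=0$, the function $\Xi$ is nondecreasing. Lemma 5 then gives $\delta_*>0$, and Jensen's inequality gives $\delta_*\le\gamma$. For general $\delta$,

$$
\gamma_1=\gamma-\delta,\qquad\gamma_2=-\gamma-\delta,\qquad\Lambda_1(t)=\Xi(t)-\delta t,\qquad\sigma_2(\Phi_b)\le1 .
$$

If $\delta<\gamma$, the index is one, $g=1$ and $s_2^+=\infty$. Also $\rho(\bar A)=e^{-\delta}$, so Proposition 1 shows that the plant is twisting. Corollary 1 gives the following exponents.

| Damping | Moment index $s$ | Exponent $\nu$ |
|---|---|---|
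| $0\le\delta<\delta_*$ | $s>1$ | $1$ |
| $\delta_*<\delta<\gamma$ | $\inf\{t>0:\Xi(-t)+\delta t>0\}<1$ | $1/s$ |
| $\delta>\gamma$ | $\inf\{t>0:\Xi(t)>\delta t\}$ | $1/s$ |

The exponent is thus exactly one on a whole interval of damping values. In the lossless case $s=\infty$, so the moment index alone would predict no polynomial convergence. The entire rate $T^{-1+o(1)}$ comes from near-tangencies.

**The inverted oscillator of [1].** That plant has

$$
A(p)=\begin{bmatrix}1&0.05\\0.05(1+0.35p)&0.96\end{bmatrix},\qquad|p|\le1.
$$

Entrywise, $A(p)\ge A(-1)>0$. Moreover $\lambda:=\rho(A(-1))>1$, because $\det(I-A(-1))<0$. Since $0<\det A(p)<0.96$, every product of length $b$ satisfies $\sigma_1\ge\lambda^b$ and $\sigma_2\le0.96^b$.

The plant is therefore dominated. The pathwise bounds in the proof of Theorem 2 give $\Gamma_T\le C$ for every scheduling sequence. By Lemma 6, $r_T\ge c\epsilon'/R$ for all $T$ whenever $\|x_k\|\le R$ and the noise lies in $\frac12\mathcal W$. For this plant, an offline mismatch of the order of the noise is unavoidable.

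## 5 Conclusion

The noise floor of one-step LPV consistency sets is intrinsic for some plants and removable for others. Under i.i.d. scheduling, generic transversality and small measurement noise, we found the optimal exponent for dominated plants and for twisting plants with $g=1$. The exponent depends on the open-loop state matrices and the scheduling law. It does not depend on the input matrix, the stabilizing gain or the shape of the noise set.

The results rely on the absence of process noise, as does the model in [1]. They concern only the offline error, so a tube must still accommodate online noise and a static calibration error of order $\epsilon$. We have not given an efficient algorithm for computing an enclosure that attains the rate. When $s>1/g$, the exact exponent also remains open for twisting plants with $g>1$ and for plants that are neither dominated nor twisting.

## Appendix A: Polynomial estimates

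We prove Lemma 1. As the orthonormal bases vary, the $Q_{E,F}$ form a compact family of polynomials of bounded degree. By Assumption 3, this family does not contain zero.

*(a)* The polynomials are uniformly Lipschitz on $\mathbb P^m$, and their maximum moduli are bounded away from zero. Each therefore has modulus at least $c$ on the intersection of $\mathbb P^m$ with a ball of fixed radius centered in $\mathbb P^m$. By Assumption 1, such an intersection has probability at least $c$.

*(b)* A $d\times d$ minor of $A(p)$ has degree at most $g$ in each coordinate of $p$. By the Laplace and Cauchy–Binet formulas, $Q_{E,F}$ has degree at most $g$ in each of its $mn_p$ variables. The case $g=0$ is trivial, so let $g\ge1$.

Choose $\ell$ with $\mathbb P^m\subseteq[-\ell,\ell]^{mn_p}$. Write $|P|_{\rm c}$ for the largest modulus of a coefficient of $P$. A nonzero polynomial in one variable of degree at most $g$ factors over $\mathbb C$ as

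$$
P(y)=\kappa\prod_{l=1}^g(\alpha_ly+\beta_l),\qquad|\alpha_l|+|\beta_l|=1,\qquad|\kappa|\ge|P|_{\rm c}.
$$

If $|\alpha_l|\le1/(2\ell+2)$, the $l$th factor has modulus at least $1/2$ on $[-\ell,\ell]$. Otherwise its modulus is at least $c\,|y+\operatorname{Re}(\beta_l/\alpha_l)|$. Since $g\theta<1$, Hölder's inequality gives

$$
\int_{-\ell}^{\ell}|P(y)|^{-\theta}\,dy\le C_\theta|P|_{\rm c}^{-\theta}.
$$

Regard $Q_{E,F}$ as a polynomial in its last variable. Its integral in that variable is at most $C_\theta|P_1|^{-\theta}$, where $P_1$ may be any one of its coefficients, each a polynomial in the other variables. Choose one with $|P_1|_{\rm c}=|Q_{E,F}|_{\rm c}$ and repeat. The integral of $|Q_{E,F}|^{-\theta}$ over the cube is then at most $C_\theta|Q_{E,F}|_{\rm c}^{-\theta}$. Compactness and the upper bound on the density prove (b).

*(c)* By twisting and compactness, there is $\varrho>0$ such that each $Q_{E,F}$ is positive on one ball of radius $\varrho$ in $\mathbb P^m$ and negative on another. Call their centers $y_+$ and $y_-$.

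For each $h\perp(y_+-y_-)$ with $\|h\|\le\varrho/2$, the segment from $y_-+h$ to $y_++h$ lies in $\mathbb P^m$. It has length at least $2\varrho$ and contains a zero of $Q_{E,F}$. A part of it of length at least $\min\{\tau,\varrho\}$ lies within distance $\tau$ of that zero. Integrating over $h$ and using the lower bound on the density proves (c). ∎
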